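# Monotone CNF/DNF Identification with $\tilde O(n^{3/4})$ Membership Queries per Term and Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\{0,1\}^n\to\{0,1\}$ be a monotone function whose reduced CNF and DNF have $m$ clauses and terms in total. Identifying $f$ takes at least $m$ membership queries, and Gainanov's 1984 algorithm takes $O(nm)$. We show that a randomized learner needs only $O(m\,n^{3/4}\log^3 n)$ in expectation. For functions whose minimal true and maximal false points lie in polylogarithmically many given consecutive levels of the hypercube, we determine the worst-case overhead up to logarithmic factors: it is $\sqrt n$. Both upper bounds use a counting theorem. There are only $2^{O(m\log^2 n)}$ monotone functions of size $m$, and this exponent is optimal within a factor $O(\log n)$.

**Keywords:** monotone CNF/DNF, membership queries, exact learning, competitive analysis, dualization

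## 1. Introduction

A Boolean function is *monotone* if changing an input from 0 to 1 never changes its value from 1 to 0. Its minimal true points correspond to the terms of its reduced DNF, and its maximal false points to the clauses of its reduced CNF. Together these points form its *border*. Their number is the *size* $m(f)=|\mathrm{cnf}(f)|+|\mathrm{dnf}(f)|$. A *membership query* asks for the value of $f$ at one point. We study two problems.

*Monotone function identification:* Find the border of an unknown monotone function using as few membership queries as possible.

*Monotone function counting:* Estimate the number of monotone functions of $n$ variables and size at most $m$.

Every border point must be queried, since its value can be changed without destroying monotonicity. Gainanov (1984) showed that $n+1$ queries per border point suffice. Domingo, Mishra, and Pitt (1999, Section 2.3) record these two bounds, and go on to give a polynomial-time learner for functions with a read-$k$ CNF.

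The running time of the general problem is now well understood. Identification is polynomially equivalent to dualization (Bioch & Ibaraki, 1995). Instances of length $s$ can be solved in time $s^{O(\sqrt{\log s/\log\log s})}$ (Elbassioni, Gajjala, & Ray, 2026), which is optimal under the Exponential Time Hypothesis (Kobayashi, Kurita, & Wasa, 2026).

What about the factor $n$ in the number of queries? The results on running time do not affect it. Neither does the algorithm of Hansel (1966), which is optimal in the worst case but can make exponentially many queries when $m$ is small. Kurz (2014) formulated the question as that of the best *competitive ratio*, the number of queries divided by $m(f)$. He placed the deterministic ratio between $(1-o(1))\log n$ and $n$.

We prove the following.

1. There are at most $2^{O(m\log^2n)}$ monotone functions of size at most $m$ (Theorem 3). Listing the border gives only $2^{O(mn)}$.
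2. A randomized learner achieves the ratio $O(n^{3/4}\log^3n)$ on all monotone functions (Theorem 5).
3. If the border lies in $d$ given consecutive levels, the ratio is $O(d\sqrt n\log^5n)$ (Theorem 5). Five levels already force the ratio $\Omega(\sqrt n/\log n)$ (Theorem 12).

We do not determine the exponent for unrestricted functions, which remains between $1/2$ and $3/4$. Our learner is always correct, but it is not time-efficient.

### *1.1. Motivation*

***Database applications.*** The maximal frequent sets and minimal infrequent sets of a table form the border of a monotone function. So do the minimal keys and maximal non-keys of a relation (Gunopulos et al., 2003). Here a membership query is an access to the data. The competitive ratio compares the cost of discovering the answer with the cost of checking it.

***Computational learning theory.*** The usual learner for monotone DNF converts each counterexample into a term by trying the variables one at a time (Angluin, 1988). Theorem 3 says that the information obtained amounts to only $O(\log^2 n)$ bits per border point. Theorem 12 says that membership queries cannot always extract it at anything near that rate.

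### *1.2. Overview*

Section 2 fixes terminology. Section 3 treats the counting problem. Section 4 describes and analyzes the learner, with one proof deferred to the appendix. Section 5 gives the lower bound.

Several ingredients are borrowed. We organize the search by successive projections, as do Domingo, Mishra, and Pitt, but choose at random which value of each variable to try first. The counting proof uses an $\varepsilon$-net (Haussler & Welzl, 1987) and the averaging argument by which Fredman and Khachiyan (1996) find a short term or clause. Lemma 2 applies the minimax principle (Yao, 1977). Lemma 10 is an entropy argument of the kind used in correlation rounding (Raghavendra & Tan, 2012).

## 2. Preliminaries

### *2.1. Points, borders, and projections*

***Points.*** We identify points with subsets of $\{1,\dots,n\}$, and write $z+i$ for $z\cup\{i\}$ and $z-i$ for $z\setminus\{i\}$. The *level* of $z$ is $|z|$. Its *upper neighbors* are the points $z+i$ with $i\notin z$.

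A true point *covers* its supersets, and a false point covers its subsets. Every point is covered by a border point, and a border point is covered only by itself. A monotone function that agrees with $f$ on the border of $f$ equals $f$.

***Projections.*** A *node* $Q$ is a subcube obtained by fixing $x_1,\dots,x_{i-1}$. If $i\le n$, its *variable* is $i$, and its children $Q^0,Q^1$ also fix $x_i$ to 0 and 1. The nodes form a binary tree whose leaves are the points. We say that $Q$ is *under* $z$ if it contains a subset of $z$. In that case $z_Q$ denotes the largest such subset.

A *peak* of $Q$ is a point that is maximal among the false points of $Q$.

*Observation 1.* Let $Q$ have variable $i$, and let $z$ be a peak of a child of $Q$. Define the *parent* of $z$ to be $z+i$ if that point is false, and $z$ otherwise. Then the parent is a peak of $Q$.

Indeed, a false superset of $z$ in $Q$ projects to $z$ in the child, so it is contained in $z+i$. Taking parents up to the root leads to a maximal false point $M$, the *owner* of the peak. The peak met at each node $R$ on the way is $M_R$.

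### *2.2. Complexity issues*

A learner is *$\rho$-competitive* on a class if it identifies every $f$ in the class without error, using at most $\rho\,m(f)$ queries in expectation. It is not told $m(f)$. We write $\log$ for the binary logarithm and assume that $n$ is sufficiently large.

**Lemma 2.** *Let $\mathcal C$ be a class of monotone functions of $n$ variables, let $\mathcal C_m$ consist of its members of size at most $m$, and let $\rho\ge1$. Suppose that for every $m$ and every distribution $\mu$ with support $\mathcal C_m$, some learner identifies $f\sim\mu$ with at most $\rho m$ expected queries. Then $\mathcal C$ has an $O(\rho)$-competitive learner.*

**Proof:** There are finitely many deterministic learners that never repeat a query. By continuity and the minimax theorem, some randomized learner makes at most $\rho m$ expected queries on every member of $\mathcal C_m$.

For $m=1,2,4,\dots$, run this learner for at most $4\rho m$ queries. If it proposes $g\in\mathcal C_m$, query the border of $g$, and stop if all answers agree with $g$. The output is always correct. Once $m\ge m(f)$, each round fails with probability at most $1/4$, while the budget only doubles. □

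### *2.3. Two inequalities*

Let $\eta(x)=x\ln(e/x)$, with $\eta(0)=0$. On $[0,1]$ this function is increasing and concave, and it bounds from above the entropy, in nats, of a coin of bias $x$. Its tangent at $c>0$ gives

$$\eta(x)\le c+x\ln(1/c).\tag{1}$$

If a random variable $Y\in[0,1]$ has mean $x$, then

$$\mathbb E\big(\sqrt Y-\sqrt x\big)^2\le\eta(x)-\mathbb E\,\eta(Y).\tag{2}$$

For $x>0$ the right side is $\mathbb E[Y\ln(Y/x)-Y+x]$, and (2) follows from $\ln(Y/x)\ge2(1-\sqrt{x/Y})$. For $x=0$ both sides vanish.

## 3. The counting problem

Suppose that part of the border is known. We show that another border point lies close to an end of a longest interval of uncovered points.

**Theorem 3.** *There are at most $2^{O(m\log^2n)}$ monotone functions of $n$ variables and size at most $m$.*

**Proof:** We encode the border of such a function. Let $r=n(n+2)$, and select each border point independently with probability $1/n$. The probability that some point is covered by more than $r$ border points, none of them selected, is at most $2^ne^{-r/n}\le e^{-2}$. With probability at least $1/2$, at most $2m/n$ points are selected. Hence there is a set $\Sigma$ of at most $2m/n$ border points such that every point not covered by $\Sigma$ is covered by at most $r$ border points. We list $\Sigma$, with its values, in $O(m)$ bits.

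The other border points are encoded one at a time. Let $U$ be the set of points not covered by those encoded so far. It contains all remaining border points. Among the pairs $a\subseteq b$ in $U$, choose one that maximizes $|b|-|a|$, breaking ties by a fixed rule. The decoder can compute this pair.

Consider the interval $[a,b]=\{z:a\subseteq z\subseteq b\}$. A true point that covers a point of the interval covers $b$, and a false point that does so covers $a$. Therefore the interval is covered by at most $2r$ border points, none of them yet encoded. One of them, $y$, covers at least a fraction $1/(2r)$ of it.

Suppose that $y$ is true. The fraction it covers is $2^{-|y\setminus a|}$, so $|y\setminus a|\le\log(2r)$. Since $y\in U$ and $y\subseteq b$, the choice of the pair gives $|y|\ge|a|$. Thus also $|a\setminus y|\le\log(2r)$, and $y$ differs from $a$ in at most $2\log(2r)$ coordinates. If $y$ is false, the symmetric argument places it equally close to $b$.

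We encode $y$ by its value and the coordinates in which it differs from the appropriate end. This takes $O(\log^2n)$ bits. □

For $4\le m\le2^{n/4}$ the exponent is optimal within $O(\log n)$. Take the largest $a$ with $4\binom{2a}{a}\le m$, and regard $2a$ of the variables as an address. Let $f$ be 0 when the address has fewer than $a$ ones, and 1 when it has more. At each remaining address, let $f$ equal any one of the other variables. These functions have size at most $4\binom{2a}a$, and there are at least $(n/2)^{m/16}$ of them.

The halving algorithm learns a class $\mathcal C$ with at most $\log|\mathcal C|$ counterexamples (Littlestone, 1988). We obtain:

**Corollary 4.** *Monotone functions of size at most $m$ can be learned with $O(m\log^2n)$ equivalence queries with unrestricted hypotheses, and no membership queries.*

## 4. The identification problem

This section proves the main result.

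**Theorem 5.** *There is an $O(n^{3/4}\log^3n)$-competitive learner for the class of all monotone functions. For the functions whose border lies in given levels $k,\dots,k+d-1$, there is an $O(d\sqrt n\log^5n)$-competitive learner.*

By Lemma 2 we may draw $f$ from a known distribution on functions of size at most $m$. A probability *at a given time* is conditioned on all answers and coin tosses so far. Fix a parameter $\epsilon$ with $1/n\le\epsilon\le n^{-1/2}$, and let $L=\lceil5\log n\rceil$. All implied constants are absolute.

### *4.1. A first attempt*

The natural strategy is to ask questions whose answers are in doubt.

```text
sharpen:
    while some point has each value with probability more than ε
        query that point
```

Each such answer has conditional entropy at least $\epsilon$. By Theorem 3, all calls of sharpen in a run together make

$$O(m\log^2n/\epsilon)\tag{3}$$

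queries in expectation.

When sharpen stops, let $h(z)$ be the more probable value of $f(z)$. The function $h$ is monotone, and at each point it is wrong with probability at most $\epsilon$. This does not finish the job. A maximal false point of $h$ has up to $n$ upper neighbors, and one of them may well be false. Checking them all brings back the factor $n$.

### *4.2. The sweep*

Our learner omits these checks. It traverses the tree depth first, and on entering each node it tosses a new fair coin. The node is *rising* if its 0-child is visited first, and *falling* otherwise.

```text
sweep:
    sharpen
    for each leaf p, in the order of the traversal
        while p is not covered by an accepted point
            b ← h(p);  v ← p
            for i = n down to 1
                v' ← v with coordinate i set to b
                if h(v') = b then v ← v'
            query v                      (a main query)
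            if f(v) = b then accept v
            sharpen
```

Every rejected main query eliminates a candidate for $f$, so the algorithm halts. The accepted points then cover the cube and determine $f$.

Call a time *quiet* if it falls after a call of sharpen has ended and before the next main query. Nodes are entered and left at quiet times, and we refer to $h$ only at such times.

A main query is accepted with probability at least $1-\epsilon$, so it suffices to count accepted points. Exchanging 0 and 1 in both inputs and values preserves the algorithm and the form of our hypotheses. We therefore count only the accepted false points, which we call *probes*. Let $N$ be their expected number.

The *origin* of a probe is the leaf at which it was produced. A probe is *made* just after its query is answered. We use two facts.

**(A)** Once the sweep has left a false point, that point is covered by a probe. No subset of a probe is the origin of a later probe.

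**(B)** Let $v$ be a probe, and let $Q$ contain its origin and have variable $i\notin v$. Put $w=v_Q+i$. Then $h(w)=1$ just before the query. Hence, when $v$ is made, $w$ is false with probability at most $\epsilon/(1-\epsilon)\le2\epsilon$. If $Q$ is falling, then $w$ has already been left, so $w$ is true by (A).

### *4.3. Skips and misses*

If the node $Q$ in (B) is rising, we call $(Q,w)$ a *skip* of the probe. The skip is *false* if $w$ is false. It is a *miss* if $w$ is a peak of $Q$, and its owner is then the owner of that peak. Each probe has at most $n$ skips. Let $Z$ be the expected total number of false skips.

The plan is to show that the misses of a typical probe are nearly independent. If few are expected, the probe is a border point with probability $\Omega(n^{-1/2})$. If many are expected, it owes its existence to many coins that all came out rising.

A skip $(Q,w)$ is *along* a point $z$ if $Q$ is under $z$ and $w=z_Q$. A skip $(Q',w')$ is *inside* $(Q,w)$ if it is along $w$ and $Q'\subseteq Q^1$. The *successor* of a skip is the first skip inside it, if there is one. Observation 1 gives:

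**(C)** A miss owned by $M$ is along $M$. If it is inside another skip along $M$, then that skip is also a miss owned by $M$.

**Lemma 6.** *No pair is skipped twice, and no probe has two skips along the same point. Let $s=(Q,w)$ be a false skip along $z$. Then:*

1. *Any later skip along $z$ is inside $s$, unless $w$ is covered by a probe once that skip has been made.*
2. *The successor of $s$, if it exists, is the next skip along $z$.*

**Proof:** The probe that skips $(Q,w)$ covers $w_{Q^0}$, so no later probe can skip the same pair. Suppose that $v$ had two skips along $z$, the lower at a node with variable $i$. The lower skip gives $i\in z\setminus v$. The higher one says that $v$ and $z$ agree at $i$, a contradiction.

For part 1, let the later skip be at $Q'$, with probe $v'$ and origin $p'\subseteq z$. By (A), $p'\notin Q^0$. If $p'\notin Q$, then $w$ has been left and is covered. Otherwise $p'\in Q^1$. Since $p'\in Q'^0$, either $Q'\subseteq Q^1$ or $Q\subseteq Q'^0$. In the first case the skip is inside $s$. In the second, $v'\supseteq z_{Q'^0}\supseteq w$.

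Part 2 follows, because no later probe has a skip inside $s$ once $w$ is covered. □

We next single out some misses of each owner $M$ as *leading*. The first miss owned by $M$ is leading. Given a leading miss $(Q,w)$, let $v$ be the first probe that covers $w$. It is made after that miss and before $Q$ is left, so its origin lies in $Q$. As $w$ is a peak, $v_Q=w=M_Q$.

If $v=M$, the sequence ends. Otherwise let $R$ be the lowest ancestor of $Q$ with $v_R\ne M_R$, and let $j$ be its variable. By Observation 1, $M_R=v_R+j$. By (B), $(R,M_R)$ is a miss of $v$. We take it as the next leading miss, and note that $Q\subseteq R^0$.

By Lemma 6, every other miss owned by $M$ is inside one of its leading misses. It is inside only one, since the 1-children of their nodes are disjoint. Let $\Lambda$ be the expected total number of leading misses.

**Lemma 7.** $\Lambda=O\big(m(n\epsilon+L)+N/n^3\big)$.

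**Proof:** Let $j=\lceil11n\epsilon\rceil+L$. Fix a skip, at the time it is made, and a set $J$ of $j$ variables. Process $J$ in decreasing order. At each step, wait for the first probe that covers the point of the current skip, and move to that probe's skip at the next variable of $J$.

Each of these skips is selected when it is made, and the previous one is known to be false by then. By (B), all $j$ exist and are false with probability at most $(2\epsilon)^j$. Summing over $J$ gives at most $(2en\epsilon/j)^j\le2^{-j}\le n^{-5}$.

If an owner has more than $j$ leading misses, this event occurs for its first miss. The expected number of such owners is therefore at most $nN\cdot n^{-5}$. Each has at most $n$ leading misses. □

A miss is *inherited* if it is the successor of a miss with the same owner, and *fresh* otherwise. A skip $(Q,w)$ is *early* if $h(w)=1$ when $Q$ is entered, and *late* otherwise.

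For a skip $s=(Q,w)$, consider a node $R\subseteq Q^1$ under $w$. We say that $R$ *darkens for $s$* at the first quiet time during its visit at which $h(w_R)=1$, if there is one.

Let $F$ and $B$ be the expected numbers of fresh misses and of late misses. Let $D$ be the expected number of pairs $(s,R)$ such that $s$ is a leading miss and $R$ darkens for $s$.

**Lemma 8.**
$$D=O(n\Lambda+N/n^3),\qquad F=O(L\Lambda+\epsilon Z+N/n^3),\qquad B=O(F+\sqrt n\,\Lambda+N/n^3).$$

The proof resembles that of Lemma 7 and appears in the appendix.

### *4.4. The effect of the coins*

Let $v$ be a probe. A node containing its origin is *settled* if it has the form $R^1$, where $R$ is rising and $v_{R^0}$ has at most $1/(4\epsilon)$ false upper neighbors in $R^0$. The *base* of $v$ is the highest settled node, or the origin if no node is settled. The base is known when $v$ is made, because these nodes $R^0$ have already been left.

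Call $v$ *clean* if its projection to the base is a peak of the base. If the base is a leaf, this is automatic. If it is a settled node $R^1$, a false upper neighbor of $v_{R^1}$ in $R^1$ projects to one of $v_{R^0}$. There are thus at most $1/(4\epsilon)$ known candidates. Each is false with probability at most $2\epsilon$, by (B) and monotonicity. Hence the expected number of clean probes is at least $N/2$.

Call a probe *heavy* if it has more than $1/(4\epsilon)$ false skips. Let $\Gamma$ be the expected number of heavy probes.

**Lemma 9.** *Let $x\ge0$. Consider the early, non-leading misses $(Q,w)$ whose probe is not heavy, has its base strictly below $Q$, and has at least $x$ false skips strictly between its base and $Q$. Their expected number is at most $2^{-x}D$.*

**Proof:** Such a miss is inside a leading miss $s$, and $Q$ darkens for $s$ on entry. Fix $f$. Whether $(s,Q)$ is a pair of this kind, and the value of $w$, are determined when $Q$ is entered. The coins within $Q^0$ have not yet been tossed. It suffices to show that each pair yields such a miss with probability at most $2^{-x}$.

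Put $u=w_{Q^0}$. We walk down from $Q^0$ with an initial stake of 1. At a node $R$ with variable $j$, we proceed as follows.

- If $j\notin u$, move to $R^0$. If in addition $u_R+j$ is false, double the stake when $R$ is rising, and lose it when $R$ is falling.
- If $j\in u$, move to $R^0$ when $R$ is rising and $u_{R^0}$ has at most $1/(4\epsilon)$ false upper neighbors in $R^0$. Otherwise move to $R^1$.

The stake is a nonnegative martingale, so it reaches $2^x$ with probability at most $2^{-x}$.

Suppose that the miss occurs. Its probe agrees with $u$ on all variables that are free in $Q^0$. We check that the walk visits every node of $Q^0$ properly containing the base. Let $R$ be such a node on the walk. If $j\notin u$, the origin lies in $R^0$. If $j\in u$, there are three cases.

- $R$ is falling. The origin lies in $R^1$, since otherwise the false point $u_R$ would already have been left, contrary to (A).
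- $R$ is rising and the bound on neighbors fails. The origin lies in $R^1$, since otherwise each of those neighbors would give a false skip by (B), and the probe would be heavy.
- $R$ is rising and the bound holds. Either the origin lies in $R^0$, or $R^1$ is settled and hence is the base.

This proves the claim about the walk. By (B), the stake is never lost on these nodes, and it doubles at each false skip. So it reaches $2^x$. □

### *4.5. Near-independence of misses*

For a skip $s=(Q,w)$, let $\lambda_s$ be the probability that it is a miss at the time it is made. By (B), $\lambda_s\le2\epsilon$. Let $\lambda'_s$ be the same probability when the sweep leaves $Q^0$. Define

$$\Delta=\mathbb E\sum_s\Big(\sqrt{\lambda_s}-\sqrt{\lambda'_s}\Big)^2.$$

**Lemma 10.** $\Delta\le3F\ln n+N/n^2$.

**Proof:** For any skip $s_0$, let $s_1,s_2,\dots$ be its iterated successors, and let $Q_j$ be the node of $s_j$. Once $s_j$ has been made, let $E_j$ be the event that $s_0$ is a fresh miss and $s_j$ is a miss with the same owner. Given the history, this event depends only on $f$. By (C), $E_{j+1}$ implies $E_j$.

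Let $\pi$ be the current probability of $E_j$, where $s_j$ is the latest of these skips to have been made. This process is a martingale, except that it may drop when $j$ increases. Since $\eta$ is increasing and concave, $\eta(\pi)$ is a nonnegative supermartingale.

Write $\pi_j$ for the value of $\pi$ when $s_j$ is made, and $\pi'_j$ for its value when $Q_j^0$ is left. These time intervals do not overlap, because the probe of $s_{j+1}$ has its origin in $Q_j^1$. By (2) and then (1), at the time $s_0$ is made,

$$\mathbb E\sum_j\Big(\sqrt{\pi_j}-\sqrt{\pi'_j}\Big)^2\le\eta(\pi_0)\le n^{-3}+3\pi_0\ln n.\tag{4}$$

By Lemma 6, an inherited miss is inherited from exactly one miss. So every miss equals $s_j$ for exactly one pair $(s_0,j)$ for which $E_j$ holds. Consequently $\lambda_s=\sum\pi_j$ and $\lambda'_s=\sum\pi'_j$, where the sums range over the pairs $(s_0,j)$ with $s_j=s$. The triangle inequality in Euclidean space gives

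$$\Big(\sqrt{\lambda_s}-\sqrt{\lambda'_s}\Big)^2\le\sum\Big(\sqrt{\pi_j}-\sqrt{\pi'_j}\Big)^2.$$

Now sum (4) over $s_0$. The expected number of skips is at most $nN$, and the expected sum of the values $\pi_0$ is $F$. □

Put $P=\sqrt n$. Define $\phi(0)=0$ and $\phi(x)=\min(P,2^x/P)$ for $x\ge1$. If a probe has $X$ early misses and $Y$ late misses strictly above its base, its *charge* is

$$P\cdot\mathbf 1[X=Y=0]+\mathbf 1[Y\ge1]+\phi(X).$$

**Lemma 11.** *The expected total charge of the clean probes is at least $N/20-4P\Delta\ln n$.*

**Proof:** Fix a leaf, and suppose that it is the origin of a probe. Whether the probe is clean is known when its base is left. Condition on the history at that time, and suppose that it is clean.

Number its skips above the base from the bottom up, and write $\lambda_j,\lambda'_j$ for their probabilities. The values $\lambda_j$ and the labels early and late are now fixed. When $\lambda'_j$ is evaluated, the nodes of skips $1,\dots,j-1$ have been left, so it is known which of those skips are misses.

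For the analysis only, draw $U_j$ uniformly from $[0,\lambda'_j)$ if skip $j$ is a miss, and from $[\lambda'_j,1)$ otherwise. Given the history at the time $\lambda'_j$ is evaluated and given $U_1,\dots,U_{j-1}$, the variable $U_j$ is uniform on $[0,1)$. So the $U_j$ are independent and uniform.

Let $\delta=1/\ln n$. Let $X^\pm$ and $Y^\pm$ count the early and late skips with $U_j<(1\pm\delta)\lambda_j$. Writing $d_j=(\sqrt{\lambda_j}-\sqrt{\lambda'_j})^2$, we have

$$|\lambda'_j-\lambda_j|\le2\sqrt{\lambda_jd_j}+d_j\le\delta\lambda_j+2d_j/\delta.$$

Thus $X^-\le X\le X^+$ and $Y^-\le Y\le Y^+$, except with probability at most $(2/\delta)\,\mathbb E\sum_jd_j$. When these inequalities hold, the charge is at least

$$G=P\cdot\mathbf 1[X^+=Y^+=0]+\mathbf 1[Y^-\ge1]+\phi(X^-).$$

Note that $G\le2P$. We claim that $\mathbb EG\ge1/10$. Let $S$ and $T$ be the sums of $\lambda_j$ over the early and the late skips.

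If $T\ge1$, then $Y^-\ge1$ with probability at least $1-e^{-(1-\delta)}>1/10$.

If $T<1$ and $S\le\ln P$, then, since each $\lambda_j\le2\epsilon$,

$$\Pr[X^+=Y^+=0]\ge e^{-(1+2\delta)(\ln P+1)}=e^{-2-2\delta}/P\ge1/(10P).$$

Finally, suppose that $S>\ln P$. Choose a set of early skips whose values $\nu_j=(1-\delta)\lambda_j$ have their sum in $[\ln P-1,\ln P]$. Let $W\le X^-$ count those with $U_j<\nu_j$. Then

$$\mathbb E\,2^W=\prod_j(1+\nu_j)\ge(1-o(1))P/e,\qquad\mathbb E\,2^{3W/2}\le P^{2\sqrt2-1}=o(P^2).$$

For all integers $x\ge0$ we have $P\phi(x)\ge2^x-2^{3x/2}/P-1$. Hence $\mathbb E\,\phi(X^-)\ge1/e-o(1)$, and the claim follows.

The expected charge of this probe is therefore at least $1/10-(4P/\delta)\,\mathbb E\sum_jd_j$. Sum over the clean probes, whose expected number is at least $N/2$. □

### *4.6. Putting the bounds together*

**Proof of Theorem 5:** We bound the three parts of the charge from above.

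Suppose that a clean probe $v$ has no miss above its base. We show that $v_Q$ is a peak for every node $Q$ containing the base, working upwards. Let $Q$ have variable $i$. If $i\in v$, then $v_Q$ is the parent of the preceding peak. If $i\notin v$, the same holds unless $v_Q+i$ is false, and that would be a miss by (B) and Observation 1. So $v$ is a border point. No point is a probe twice, so the first part of the charge totals at most $Pm$.

The second part totals at most $B$ in expectation.

For the third part, heavy probes and probes with a leading miss contribute at most $P(\Gamma+\Lambda)$. For any other probe with $X=x\ge1$, apply Lemma 9 to its highest early miss. These probes contribute at most

$$\sum_{x\ge1}2^{1-x}D\,\phi(x)=O(LD/P).$$

Comparing with Lemma 11 gives

$$N=O\big(Pm+B+P\Gamma+P\Lambda+LD/P+PL\Delta\big).$$

Substitute Lemmas 8 and 10. The resulting multiples of $N/n^2$ and $N/n^3$ total $o(N)$ and can be moved to the left. Therefore

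$$N=O\Big(\sqrt n\,\big(m+L^3\Lambda+L^2\epsilon Z+\Gamma\big)\Big).\tag{5}$$

***All monotone functions.*** By (B), $Z\le2n\epsilon N$, and by definition $\Gamma\le4\epsilon Z$. Take $\epsilon=c\,n^{-3/4}/L$ for a small constant $c$. The last two terms of (5) contribute $O(c^2)N$ and can be moved to the left. Lemma 7 then gives $N=O(m\,n^{3/4}L^2)$. By (3), sharpen makes $O(m\,n^{3/4}\log^3n)$ expected queries.

***Borders within $d$ levels.*** We may assume that $d\le n^{1/4}$, since otherwise the first bound applies. Take $\epsilon=c/(d\sqrt n\,L^3)$.

Every false point has level at most $k+d-1$. A point with $h=1$ is true for some function in the class, so it has level at least $k$. The points of the leading misses of an owner form a strictly increasing chain in this range. Hence $\Lambda\le dm$.

Fix $f$, and consider a probe $v$ with at least $x\ge1$ false skips, the lowest at the node $R$. For some maximal false point $M$ we have $v_R\subseteq v\subseteq M$ and $|M\setminus v_R|\le d$. The node $R$ is determined by $v_R$ and its depth. So there are at most $m(n+1)^d2^dn\le m\,n^{3d}$ possibilities for $(v,R)$.

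For each possibility, $f$ determines the nodes $Q\supseteq R$ whose variable $i$ satisfies $i\notin v$ and $f(v_Q+i)=0$. There must be at least $x$ of them, and by (B) all must be rising. The expected number of such probes is thus at most $m\,n^{3d}2^{-x}$.

Taking $x=dL$ gives $Z\le dLN+m$. Since $1/(4\epsilon)\ge dL$, it also gives $\Gamma\le m$. In (5), the multiple of $N$ is $O(c)N$ and can be moved to the left. We obtain $N=O(md\sqrt n\,L^3)$, while (3) is $O(md\sqrt n\log^5n)$.

In both cases Lemma 2 completes the proof. □

## 5. A lower bound

The factor $\sqrt n$ in (5) cannot be avoided.

**Theorem 12.** *There are five consecutive levels such that every learner for the functions with border in these levels has competitive ratio $\Omega(\sqrt n/\log n)$.*

**Proof:** Let $n=2k-1$. We use the levels $k-2,\dots,k+1$. For even $n$, adding an irrelevant variable preserves all sizes and requires one more level.

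Put $\ell=\binom n{k-1}=\binom nk$, $\alpha=\ln k$, $\beta=\alpha-\ln\alpha$, and $p=\beta/k$. Select each $(k-1)$-set independently with probability $p$. Let $f$ be true exactly on the supersets of selected sets and on all sets of size greater than $k$. A $k$-set is false with probability $q=(1-p)^k$, where $\alpha-o(1)\le kq\le\alpha$.

We first estimate the size of $f$. In expectation, levels $k$ and $k+1$ each contain at most $\ell q$ border points. Level $k-2$ contains at most $\ell p$, and level $k-1$ contains $\ell p$ true ones. Given that a $(k-1)$-set is false, its $k$ upper neighbors are false independently, each with probability at least $q$. It is therefore maximal with probability at most $e^{-kq}=O(1/k)$. Hence $\mathbb E\,m(f)=O(\ell\alpha/k)$.

Consider a learner that makes $T$ expected queries. We may assume that it never repeats a query and asks only about levels $k-1$ and $k$, since all other values are fixed. Call an answer *rare* if it is 1 at level $k-1$ or 0 at level $k$. The expected number of rare answers is at most $\ell(p+q)\le2\ell\alpha/k$.

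The answers determine $f$, whose entropy is at least $\ell p\ln(1/p)\ge\ell\beta^2/k$. An answer that is rare with conditional probability $x$ has entropy at most $\eta(x)$. By the chain rule and (1), for every $0<c<1$,

$$\frac{\ell\beta^2}{k}\le cT+\frac{2\ell\alpha}{k}\ln(1/c).$$

Choose $c=e\alpha/\sqrt k$. Then $2\alpha\ln(1/c)=\alpha^2-2\alpha\ln\alpha-2\alpha\le\beta^2-2\alpha$. It follows that

$$T\ge\frac{2\ell\alpha}{kc}=\Omega\!\left(\frac{\sqrt n}{\log n}\right)\mathbb E\,m(f).\qquad\square$$

## Appendix

**Proof of Lemma 8:** Fix a skip $s=(Q,w)$, and condition on the history when it is made. We bound three quantities associated with $s$, and then sum over the leading misses.

(1) *Nodes that darken.* Let $D_s$ be the number of nodes that darken for $s$. The nodes of any one depth are visited one after another. When $R$ darkens, $w_R$ is false with probability at most $\epsilon$, and its value is known by the time $R$ is left. If $w$ is false, so are all the points $w_R$. There are at most $n$ depths, so

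$$\Pr[\,f(w)=0\text{ and }D_s>(j-1)n\,]\le n\epsilon^j\le n^{1-j/2}.$$

Summing over $j\ge13$ gives

$$\mathbb E\big[D_s\cdot\mathbf 1[f(w)=0,\ D_s>12n]\big]=O(n^{-4}).\tag{6}$$

The skips inside $s$ occur at distinct nodes, all of which darken. So there are at most $D_s$ of them.

(2) *Fresh misses.* Suppose that $s$ is a miss with owner $M$. List $s$ and the skips inside it in order of time, and scan the list as follows. If the current skip is a miss owned by $M$ and has such a miss inside it, write *pass* and move to the next skip. Otherwise write *bet* and move to the next skip that is not inside the current one. Let the resulting word have $a$ passes and $b$ bets.

By (C), the scan reaches every listed miss owned by $M$. By Lemma 6, the skip following a pass is its successor. So each fresh miss owned by $M$ inside $s$ follows a bet, and there are at most $b$ of them.

Now fix a word. The scan that it prescribes can be carried out as the skips are made, without knowing $f$. A skip marked *bet* is false with probability at most $2\epsilon$ when it is made. If it is false, Lemma 6 shows that this is known once the next scanned skip has been made. All listed skips are false when $s$ is a miss. Hence the word occurs with probability at most $(2\epsilon)^b$.

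Since $\binom{a+b}b(8\epsilon)^b(1-8\epsilon)^a\le1$, the words with given $a$ and $b$ have total probability at most

$$4^{-b}(1-8\epsilon)^{-a}\le4^{-b}\,2^{12\epsilon a}.$$

If $b\ge12\epsilon a+2L$, this is at most $2^{-b}n^{-10}$, and $a\le bn$. Summing over these pairs shows that

$$b\le12\epsilon a+2L\tag{7}$$

fails with probability $O(n^{-5})$.

(3) *Late inherited misses.* At a quiet time during the visit of $Q^1$, consider the nodes currently being visited that lie in $Q^1$ and are under $w$. They form a path starting at $Q^1$. Since $h$ is monotone, those that have darkened form an initial part of it. Say that the first node after this part, if there is one, is *on trial*. Its trial *succeeds* if it darkens before it is left.

When the trial of $R$ begins, $w_R$ is true with probability at most $\epsilon$. Success requires this probability to reach $1-\epsilon$. By the maximal inequality for martingales, the trial succeeds with probability at most $2\epsilon$.

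Trials do not overlap. Every node tried is $Q^1$ or a child of a node that darkens, so there are at most $2D_s+1$ trials. Let $j=\lceil300n\epsilon\rceil+L$, which is $O(\sqrt n)$. The probability that at least $j$ of the first $25n$ trials succeed is at most

$$\binom{25n}{j}(2\epsilon)^j\le2^{-j}\le n^{-5}.\tag{8}$$

Suppose again that $s$ is a miss with owner $M$. Let $(R,w_R)$ be a late inherited miss inside $s$ with the same owner. When $R$ is entered it has not darkened, so $R$ or an ancestor is on trial. Just before the query that produces the miss, $h(w_R)=1$. That trial therefore succeeds between the entry of $R$ and the miss.

These periods are disjoint for different such misses. Indeed, by Lemma 6 the previous skip along $M$ is the one from which the miss is inherited, and it was made before $R$ was entered. So the number of these misses is at most the number of successful trials.

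(4) *Summation.* Call a miss $s$ *exceptional* if $D_s>12n$, if (7) fails, or if the event in (8) occurs. Each quantity counted above is at most $D_s$. By (6), (7), and (8), exceptional misses contribute $O(n^{-4})$ in expectation per skip, and so $O(N/n^3)$ in all.

A leading miss that is not exceptional has at most $12n$ nodes that darken for it. Among the misses inside it with the same owner, at most $12\epsilon a+2L$ are fresh, and $O(\sqrt n)$ are late and inherited. The passes of different leading misses are distinct false skips, so their expected total is at most $Z$. Finally, every miss is leading or is inside a leading miss with the same owner. The three bounds follow. □
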